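# Optimal Dependence on Rank and Horizon in Reinforcement Learning with Latent Low-Rank Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the action-value matrices of a Markov decision process have rank $d$, a near-optimal policy can be learned from a generative model with a number of samples linear in $n=|S|+|A|$, even if the latent factors are unknown. Sam, Chen and Yu proved the bound $\tilde O(d^3nH^5/\epsilon^2)$ for low-rank rewards and transitions, treating incoherence and condition number as constants. They left open the right dependence on $d$ and on the horizon $H$. Under their assumptions we give a polynomial-time algorithm that uses $\tilde O(dnH^4/\epsilon^2)$ samples, plus a term of order $nH^3/\epsilon$. Incoherence and conditioning enter polynomially only in the second term, and we prove a lower bound that matches the first. We also remove a factor $d^2H$ from the leading term under each of their two weaker assumptions. The resulting rate is again optimal in the setting with a suboptimality gap.

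## 1 Introduction

The cost of reinforcement learning (RL) in an unstructured Markov decision process (MDP) is proportional to $|S||A|$, because samples from one state-action pair say nothing about any other pair. When both spaces are large, an algorithm needs structure that lets it share information across pairs.

**MDPs with Low Rank Structures.** One such structure is that the action-value functions, viewed as $|S|\times|A|$ matrices, have rank $d$. One can then sample a few *anchor* rows and columns and complete the rest [2]. Sam, Chen and Yu [1] identified three settings in which this gives a sample complexity linear in $n=|S|+|A|$ and polynomial in $H$. Their bounds carry a factor $\alpha^2k^3$, where $k$ is the number of anchors and $\alpha$ measures their conditioning. For random anchors this factor is $\tilde O(\mu^3\kappa^2d^3)$, with $\mu$ the incoherence and $\kappa$ the condition number.

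Their lower bound is $\Omega(dnH^3/\epsilon^2)$. They suggest that the true power of $H$ is four, and that reaching it may raise the dependence on the rank to $d^6$ [1, Section 7.1].

The obstacle is the following. Sharp horizon bounds use the fact that one-step variances add up to $O(H^2)$ along a trajectory. The error of a completed entry, however, depends on the variances at the anchor entries, which the trajectory need not visit.

**Our Contributions.** We construct a matrix estimator whose error at each entry is controlled by the variance *at that entry*, although most entries are never sampled. In value iteration it attains the optimal dependence on $d$ and $H$ simultaneously. For the two weaker settings we combine a simpler estimator with a policy evaluation scheme that avoids most full rollouts. Table 1 summarizes the results, and Appendix A treats discounted MDPs.

| MDP assumptions | Main term in [1] | Leading term here | Lower bound (Theorem 3) |
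|---|---|---|---|
| Low-rank $Q^*_h$, gap $\Delta$ (Theorem 5) | $\alpha^2k^3nH^4/\Delta^2$ | $dnH^3/\Delta^2$ | $dnH^3/\Delta^2$ |
| Low-rank $Q_h^\pi$ for $\epsilon$-optimal $\pi$ (Theorem 6) | $\alpha^2k^3nH^6/\epsilon^2$ | $dnH^5/\epsilon^2$ | $dnH^4/\epsilon^2$ |
| Low-rank rewards and transitions (Theorem 7) | $\alpha^2k^3nH^5/\epsilon^2$ | $dnH^4/\epsilon^2$ | $dnH^4/\epsilon^2$ |

*Table 1: Sample complexity up to logarithms. Our first two upper bounds are shown for $n\ge dH$. The theorems give the lower-order terms, which are also linear in $n$.*

## 2 Related Work

**Tabular Reinforcement Learning.** The total variance argument is due to Azar, Munos and Kappen [6]. Sidford et al. [7] combined it with monotone variance-reduced value iteration, which we use in Appendix A.

**Linear Function Approximation.** Kitamura et al. [8] obtained the optimal horizon dependence for linear MDPs with known features by weighting an optimal design with estimated variances. We adopt this idea. Our features must be learned, however, and regression in dimension $D$ can amplify an error in the features by $\sqrt D$ [9]. Here $D$ is about $dn$, so this loss would destroy the linear dependence on $n$.

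**Low Rank Structure with respect to States and Actions.** Shah et al. [2] introduced anchor-based value iteration. The work [1] extended it to long horizons by estimating the Bellman backup of the current iterate, as we do. For discounted MDPs in which the $Q$ matrices of all deterministic policies have low rank, Stojanovic, Jedra and Proutiere [3] replaced incoherence by spikiness. Their bound scales as $\kappa^4n/((1-\gamma)^8\epsilon^2)$ times the squared spikiness.

**Matrix Estimation.** Jedra et al. [4], following [5], reduced low-rank bandits to a misspecified linear model on an estimated tangent space. We use the same space, and cancel the misspecification with a product of independent estimates, in the spirit of double cross-fitting [13]. We also use an argument of Flanders [12] on spaces of matrices of bounded rank, volumetric spanners [10, 11], and Boolean-sum interpolation [15]. Our evaluation schedule follows Fenwick's binary indexed tree [14].

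## 3 Preliminaries

An MDP has finite spaces $S,A$, horizon $H$, kernels $P_h$, and random rewards in $[0,1]$ with means $r_h$. One query $(s,a,h)$ to the generative model returns an independent draw of the reward and next state. A rollout of length $\ell$ costs $\ell$ queries.

We write $V_h^\pi,Q_h^\pi,V_h^*,Q_h^*$ for the usual value functions. For $V\in\mathbb R^S$, the matrices $P_hV$ and $\mathrm{Var}_{P_h}V$ contain the mean and variance of $V(s')$ under $s'\sim P_h(\cdot|s,a)$. A policy is $\epsilon$-optimal if $V_h^*-V_h^\pi\le\epsilon$ at every state and step. An estimate $\bar Q$ is $\epsilon$-optimal if $\|\bar Q_h-Q_h^*\|_\infty\le\epsilon$ for all $h$.

**Definition 1 (Anchors [1]).** Lists $S^\#$ and $A^\#$ of at most $k$ states and at most $k$ actions are *$(k,\alpha)$-anchors* for a rank-$d$ matrix $Q$ if $\|Q\|_\infty\le\alpha\,\sigma_d(Q(S^\#,A^\#))$.

We allow repetitions and sample each position of a list separately. The definition forces $k\ge d$ and $\alpha k\ge1$.

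**Notation.** The norm $\|\cdot\|_\infty$ is entrywise, $\mathrm{dist}$ is distance in that norm, $\|\cdot\|$ is the spectral norm, and $\sigma_i$ is the $i$-th singular value. Squares, roots, quotients and inequalities of matrices are entrywise. We set $\iota=c_0\log(nkH/\delta)$ for a large absolute constant $c_0$. A statement holds *with high probability* if, given all earlier samples, it fails with probability at most $\mathrm{poly}(n,k)e^{-\iota}\le\delta/(4H)$.

## 4 Information Theoretic Lower Bound

Our upper bounds assume good anchors, so a matching lower bound needs hard instances that have them. Let $d\ge4$, $|S|,|A|\ge4d$, $H\ge2$ and $H'=\lfloor H/2\rfloor$. Fix $p\in(0,1]$ and $\rho\in(0,1/4]$.

The *core* consists of states $u_1,\dots,u_d,s_1,\dots,s_{d-1}$ and actions $c_1,\dots,c_d,a_1,\dots,a_{d-1}$. If $|S|\ge|A|$, let $\mathcal X$ be the non-core states and $\mathcal Y=\{a_2,\dots,a_{d-1}\}$. Otherwise let $\mathcal X=\{s_2,\dots,s_{d-1}\}$ and let $\mathcal Y$ be the non-core actions. In both cases $|\mathcal Y|\ge2$ and $|\mathcal X||\mathcal Y|\ge dn/8$. Rewards are deterministic.

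- The pair $(s_1,a_1)$ pays $1$ and stays at $s_1$.
- The pairs in $\mathcal X\times\mathcal Y$, and the pairs $(s_i,a_i)$ with $i\ge2$, are *neutral*. They pay $3/4$, stay in place with probability $1-p$, and move to each of $s_1$ and $u_1$ with probability $p/2$.
- Every other pair pays $1/2$ and moves to $u_1$.

Finally, for each $h\le H'$ and $x\in\mathcal X$, one hidden action $y_{h,x}\in\mathcal Y$ is tilted. It moves to $s_1$ with probability $p(\frac12+\rho)$ and to $u_1$ with probability $p(\frac12-\rho)$.

**Lemma 2.** *In each of these MDPs, either the actions or the states fall into $d$ classes with identical rewards and transitions. If $V:S\to[0,H-h]$ and $\|V-V^*_{h+1}\|_\infty\le1/16$, then $r_h+P_hV$ has rank $d$, and the core gives $(2d,16)$-anchors for it.*

The proof is in Appendix B. In particular, these MDPs satisfy the low Tucker rank assumption of [1].

**Theorem 3.** *Consider an algorithm that makes at most $T$ queries and succeeds with probability at least $3/4$ for every choice of hidden actions.*

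*(a) Let $\epsilon\le1/400$, $p=1/H$ and $\rho=192\epsilon/H$. Finding an $\epsilon$-optimal policy requires $T=\Omega(dnH^4/\epsilon^2)$.*

*(b) Let $\Delta\le1/8$, $p=1$ and $\rho=4\Delta/H$. Then every positive suboptimality gap is at least $\Delta$, and finding an optimal policy requires $T=\Omega(dnH^3/\Delta^2)$.*

*Proof.* Draw the hidden actions independently and uniformly. Let $\hat\pi$ be the output, and let $z$ be the average of $\mathbb E\,\hat\pi_h(y_{h,x}|x)$ over $h\le H'$ and $x\in\mathcal X$.

*Success forces $z\ge21/32$.* Put $L=H-h+1$. Every policy has $V_h^\pi(u_1)=L/2$ and $Q^\pi_h\ge L/2$. Also $V_h^*(s_1)=L$, and by induction $Q_h^*\ge3L/4$ at neutral pairs. So at $(h,x)$ the hidden action is optimal, and the other neutral actions have gap
$$g_h=p\rho(H-h)/2\ge p\rho H/4 .$$
All other positive gaps are at least $1/4$. In case (b) this proves the claim about gaps and gives $z\ge3/4$.

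In case (a), fix $x$ and a policy $\pi$, and let $G_h=V_h^*(x)-V_h^\pi(x)$. A non-neutral action has $Q_h^\pi=L/2$, so it is no better than an untilted neutral action. Hence, for $h\le H'$,
$$G_h\ge g_h\big(1-\pi_h(y_{h,x}|x)\big)+(1-p)G_{h+1}.$$
Since $(1-p)^{h-1}\ge1/2$ and $g_h\ge\rho/4$, we get $G_1\ge\frac\rho8\sum_{h\le H'}(1-\pi_h(y_{h,x}|x))$. As $H'\ge H/3$, an $\epsilon$-optimal policy gives the hidden actions average probability at least $7/8$. Thus $z\ge\frac34\cdot\frac78$.

*Few queries force $z$ to be small.* We use the change of measure from [16]. Fix $(h,x)$ and the other hidden actions, and put $t=|\mathcal Y|/(384p\rho^2)$. Modify the algorithm so that it halts with a fixed policy instead of exceeding $t$ queries at $(h,x)$.

The KL divergence of an untilted transition relative to a tilted one is $-\frac p2\log(1-4\rho^2)\le3p\rho^2$. Compare each choice of $y_{h,x}$ with the MDP that has no tilt at $(h,x)$. By the chain rule, Pinsker's inequality and Jensen's inequality, the modified algorithm gives the hidden action expected probability at most
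$$\frac1{|\mathcal Y|}+\sqrt{\frac{3p\rho^2t}{2|\mathcal Y|}}\le\frac9{16}.$$
If the original algorithm makes $T_{h,x}$ queries at $(h,x)$, the two outputs differ with probability at most $\mathbb ET_{h,x}/t$. Averaging over $(h,x)$ gives $z\le\frac9{16}+T/(tH'|\mathcal X|)$. Therefore $T\ge\frac3{32}tH'|\mathcal X|=\Omega(dnH/(p\rho^2))$, which gives both claims. ∎

## 5 Assumptions

We work in the three settings of [1].

**Assumption 1 (Low-rank $Q^*$ with a Gap).** Each $Q_h^*$ has rank $d$, and every positive value of $V_h^*(s)-Q_h^*(s,a)$ is at least $\Delta\in(0,H]$.

**Assumption 2 (Low-rank $Q$ Functions of Near-optimal Policies).** For every deterministic $\epsilon$-optimal policy $\pi$, each $Q_h^\pi$ has rank $d$.

**Assumption 3 (Low-rank Bellman Backups).** The matrix $r_H$, and the matrices $r_h+P_hV$ for all $h<H$ and $V\in\mathbb R^S$, have rank at most $d$.

Assumption 3 holds when $P_h$ has Tucker rank $(|S|,|S|,d)$ or $(|S|,d,|A|)$ and $r_h$ shares its latent factor [1, Proposition 4]. Theorem 9 of [1] assumes the rank bound only for $\epsilon$-optimal $V$. That hypothesis also implies Assumption 3, because the minors of order $d+1$ are polynomials in $V$ that vanish on a set with nonempty interior.

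**Anchors.** At step $h$ our algorithms estimate a *target* matrix. It is $r_h+P_h\hat V_{h+1}$ for value iteration and $Q_h^{\hat\pi}$ for policy iteration. As in [1], the algorithm is given $d$, $\alpha$ and anchors for its target. We say that it *has $(k,\alpha)$-anchors* if the lists used at step $h$ satisfy Definition 1 for the target whenever the value estimate (respectively, the policy) computed for the later steps is $\epsilon$-optimal. Lemma 8 shows that random lists suffice under incoherence.

## 6 Algorithm

### 6.1 Formal Algorithm Statement

Both algorithms take a tolerance $\tau$ and run through $h=H,\dots,1$. They call the routines Pilot, Cross and Backup of Section 6.2. Every step draws fresh samples.

**Variance-Weighted Value Iteration (VW-VI).** Set $\hat V_{H+1}=0$.

- **Step 1:** Compute $(\bar Q_h,b_h)=\text{Backup}(\hat V_{h+1},\tau)$ for $r_h,P_h$, and clip $\bar Q_h$ to $[0,H-h+1]$.
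- **Step 2:** Let $\hat\pi_h$ be greedy for $\bar Q_h$, and set $\hat V_h(s)=\max_a\bar Q_h(s,a)$.

**Dyadic Policy Iteration (D-PI).** Set $\tilde V_{H+1}=0$ and $\Lambda=1+\log_2H$.

- **Step 1:** Run Pilot$(\tau)$ on $Q_h^{\hat\pi}$, sampling entries by full rollouts. If it reports "negligible", set $\bar Q_h=0$.
- **Step 2:** Otherwise let $\bar Q_h$ be the output of Cross with $\lceil6H^2\iota/\tau^2\rceil$ samples per entry. For the first two sums in (1), a sample is the reward plus $\tilde V_{h+1}(s')$ from one transition. For the third sum it is the return of a full rollout.
- **Step 3:** Let $\hat\pi_h$ be greedy for $\bar Q_h$.
- **Step 4:** Let $\ell$ be the largest power of two dividing $H-h+1$. From each state $s$, run $\lceil2d\Lambda^2H^2\iota/\tau^2\rceil$ rollouts of $\hat\pi$ over steps $h,\dots,h+\ell-1$. Let $\tilde V_h(s)$ be the average of the collected reward plus $\tilde V_{h+\ell}(s_{h+\ell})$.

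### 6.2 Matrix Estimation Subroutines

Sampling locations are chosen with the following result, which we state in terms of functions.

**Lemma 4 (Volumetric Spanners [10, Theorem 3.6]).** *Let $\mathcal L$ be a linear space of real functions on a finite set, with $\dim\mathcal L\le D$. In polynomial time one can find at most $3D$ points $e_i$ and, for each point $e$, coefficients $c(e)$ with $\|c(e)\|_2\le1$, such that $f(e)=\sum_ic_i(e)f(e_i)$ for all $f\in\mathcal L$.*

**Pilot$(\tau)$.** The input is a rank-$d$ matrix $Q$ with $(k,\alpha)$-anchors, accessed through unbiased samples in $[0,H]$, and a tolerance $0<\tau\le H$. Put
$$\lambda=\frac1{1000\,d\alpha k},\qquad m=\Big\lceil\frac{2H\iota}{\lambda^2\tau}\Big\rceil .$$
Average $m$ samples at each entry of the anchor rows and columns to get $\hat Q$, and let $\hat W=\hat Q(S^\#,A^\#)$. If $\alpha\sigma_d(\hat W)\le2\tau$, report "negligible".

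Otherwise let $\Phi$ and $\Psi$ hold the top $d$ left and right singular vectors of $\hat W$. Put $\hat C=\hat Q(S,A^\#)\Psi$ and $\hat R=\Phi^\top\hat Q(S^\#,A)$. Return the space
$$\mathcal T=\{\hat CY+Z\hat R:\ Y\in\mathbb R^{d\times|A|},\ Z\in\mathbb R^{|S|\times d}\},$$
which has dimension at most $dn$.

**Cross.** Apply Lemma 4 to the column space of $\hat C$ and to the row space of $\hat R$. This gives sets $S^\circ,A^\circ$ of size at most $3d$, and coefficient vectors $x(s),y(a)$. For a matrix $X$ define
$$\Pi X(s,a)=\sum_{i\in S^\circ}x_i(s)X(i,a)+\sum_{j\in A^\circ}y_j(a)X(s,j)-\sum_{i\in S^\circ,\,j\in A^\circ}x_i(s)y_j(a)X(i,j).\tag{1}$$
Cross estimates $X$ by replacing the entries in (1) with sample averages, drawn independently for the three sums. It uses at most $3dn+9d^2$ averages in total. Each output entry is a linear form in these averages with coefficient norm at most $\sqrt3$.

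**Backup$(V,\tau)$.** Here $V:S\to[0,H-1]$, $\tau\le1/H$, and the target is $Q=r+PV$. A sample of an entry is the reward plus $V(s')$.

1. *Subspace.* Run Pilot$(\tau)$. If it reports "negligible", return $\bar Q=0$ and $b=3\tau$.
2. *Variances.* Use Cross with $m$ samples per entry to get estimates $\hat X_1$ of $PV$ and $\hat X_2$ of $P(V^2)/H$. Clip $\hat X_1$ to $[0,H]$ and put $v=\max\{H,\ 2(H\hat X_2-\hat X_1^2)+3H\}$.
3. *Design.* Apply Lemma 4 to $\{X/\sqrt v:X\in\mathcal T\}$, obtaining at most $3dn$ entries $e_i=(s_i,a_i)$. Put $w_i(e)=c_i(e)\sqrt{v(e)/v(e_i)}$. Let $\bar Y_i$ be the average of $N=\lceil9H\iota/\tau^2\rceil$ samples of $e_i$.
4. *Correction.* Estimate $Q(S^\#,A^\#)$ by $\tilde W$, using $nm$ samples per entry. Separately for each $i$, estimate the row $Q(s_i,A^\#)$ by $f_i$ and the column $Q(S^\#,a_i)$ by $g_i$, using $m$ samples per entry. With $\hat C_s$ a row of $\hat C$ and $\hat R_a$ a column of $\hat R$, put
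$$\hat B_i=(f_i\Psi-\hat C_{s_i})\,(\Phi^\top\tilde W\Psi)^\dagger\,(\Phi^\top g_i-\hat R_{a_i}).$$
5. Return $\bar Q(e)=\sum_iw_i(e)(\bar Y_i-\hat B_i)$ and the error bound $b=2\tau\sqrt{v/H}$.

All these routines use polynomially many arithmetic operations.

## 7 Main Results

We state the guarantees in the order of the assumptions. They improve Theorems 7, 8 and 9 of [1], respectively. Throughout, $0<\epsilon\le1$.

**Theorem 5.** *Let Assumption 1 hold, and let $(k,\alpha)$-anchors for each $Q_h^*$ be given. With probability at least $1-\delta$, D-PI with $\tau=\Delta/7$ returns an optimal policy. Its sample complexity is*
$$\tilde O\Big(\frac{d(n+dH)H^3}{\Delta^2}+\frac{d^2\alpha^2k^3\,nH^3}{\Delta}\Big).$$

**Theorem 6.** *Let Assumption 2 hold, and suppose that D-PI with $\tau=\epsilon/(6H)$ has $(k,\alpha)$-anchors. With probability at least $1-\delta$, both $\hat\pi$ and $\bar Q$ are $\epsilon$-optimal. The sample complexity is*
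$$\tilde O\Big(\frac{d(n+dH)H^5}{\epsilon^2}+\frac{d^2\alpha^2k^3\,nH^4}{\epsilon}\Big).$$

Our principal result is the following.

**Theorem 7.** *Let Assumption 3 hold, and suppose that VW-VI with $\tau=\epsilon/(14H)$ has $(k,\alpha)$-anchors. With probability at least $1-\delta$, both $\hat\pi$ and $\bar Q$ are $\epsilon$-optimal. The sample complexity is*
$$\tilde O\Big(\frac{d\,nH^4}{\epsilon^2}+\frac{d^2\alpha^2k^4\,nH^3}{\epsilon}\Big).$$

When anchors are not supplied, they can be drawn afresh at each step. Call a rank-$d$ matrix $\mu$-incoherent if the rows of its left and right singular vector matrices have squared norms at most $\mu d/|S|$ and $\mu d/|A|$. The next lemma is a version of [1, Lemma 10].

**Lemma 8.** *Let $Q$ be $\mu$-incoherent of rank $d$, with $\sigma_1(Q)/\sigma_d(Q)\le\kappa$. Draw $k=\lceil8\mu d\log(2dH/\delta)\rceil$ states and $k$ actions independently and uniformly. With probability at least $1-\delta/H$, they are $(k,2\mu d\kappa/k)$-anchors.*

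For incoherent targets, Theorem 7 therefore gives $\tilde O(dnH^4/\epsilon^2+\mu^4\kappa^2d^6nH^3/\epsilon)$ samples, with failure probability $2\delta$.

### 7.1 Discussion of Optimality

Fix $k\ge2d$ and $\alpha\ge16$, and take parameters in the range of Theorem 3. Under Assumption 3, the minimax sample complexity is
$$\tilde\Theta\big(d(|S|+|A|)H^4/\epsilon^2\big)\qquad\text{whenever } H/\epsilon\ge d\alpha^2k^4 .$$
This threshold does not involve $|S|$ or $|A|$. Under Assumption 1, the minimax sample complexity is $\tilde\Theta(dnH^3/\Delta^2)$ whenever $n\ge dH$ and $1/\Delta\ge d\alpha^2k^3$. Under Assumption 2, a factor $H$ remains between our upper and lower bounds.

The gain over [1] starts well before these thresholds. For example, both terms of Theorem 7 are at most $\alpha^2k^3nH^5/\epsilon^2$ once $H^2/\epsilon\ge d^2k$. Outside that range the earlier bound can be the smaller one.

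### 7.2 Proof Sketch

The pilot space approximates $Q$ to second order, so distance $\tau$ costs only $1/\tau$ samples per entry, up to the other parameters. The same space also approximates every direction along which $Q$ keeps its rank.

**Lemma 9.** *With high probability the following holds. If Pilot$(\tau)$ reports "negligible", then $\|Q\|_\infty\le3\tau$. Otherwise:*

*(a) $\mathrm{dist}(Q,\mathcal T)\le\tau/(100d)$.*

*(b) Every $X$ with $\mathrm{rank}(Q+tX)\le d$ for all real $t$ satisfies*
$$\mathrm{dist}(X,\mathcal T)\le\frac{\sqrt{H\tau}}{80d}\cdot\frac{\|X\|_\infty}{\|Q\|_\infty}.$$

**Lemma 10.** *Every matrix $X$ satisfies $\|X-\Pi X\|_\infty\le8d\cdot\mathrm{dist}(X,\mathcal T)$.*

Under Assumption 3, part (b) applies to $PV$ and $P(V^2)$. This yields all $|S||A|$ variances without completing a matrix of rank $d^2$, and without any conditioning assumption on second moments.

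The weighted design then matches the noise at each entry to that entry's variance. Its weights can have $\ell_1$ norm of order $\sqrt{dn}$ or more, which would amplify the residual in part (a). The correction replaces this residual by independent, nearly centered errors, and these are amplified only by the $\ell_2$ norm.

**Lemma 11.** *Suppose that $Q=r+PV$ has $(k,\alpha)$-anchors, and that $\mathrm{rank}(Q+tPf)\le d$ for $f\in\{V,V^2\}$ and all real $t$. Backup$(V,\tau)$ uses $\tilde O(dnH/\tau^2+d^2\alpha^2k^4nH/\tau)$ samples, and with high probability*
$$|\bar Q-Q|\le b\le\tau\big(5+\mathrm{Var}_PV/H\big).$$

Summing this bound along trajectories proves Theorem 7.

For policy iteration, the difficulty in reusing a value estimate is that the rules chosen afterwards depend on it. Step 4 splits the remaining horizon into at most $\Lambda$ blocks, each sampled after its rules were fixed.

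**Lemma 12.** *Step 4 of D-PI uses $\tilde O(d|S|H^3/\tau^2)$ samples in total. With probability at least $1-\delta/4$, it gives $\|\tilde V_h-V_h^{\hat\pi}\|_\infty\le\tau/(2\sqrt d)$ for all $h$.*

Complete proofs are in Appendices C–E.

## 8 Conclusion

For small $\epsilon$, learning an MDP with low-rank rewards and transitions and unknown factors takes $\tilde\Theta(d(|S|+|A|)H^4/\epsilon^2)$ samples. Up to logarithms, the quality of the anchors affects only a lower-order term. We have not optimized that term, and we do not know whether $H^4$ is attainable under Assumption 2.

## A Extension to Infinite-Horizon Discounted MDPs

Let $\gamma\in[1/2,1)$ and $H=1/(1-\gamma)$, and add $c_0\log(1/\epsilon)$ to $\iota$. For this setting [1] states a bound with main term $\alpha^2k^3nH^4/\epsilon^2$.

**Theorem 13.** *Suppose that for every $V:S\to[0,H]$, the matrix $r+\gamma PV$ has rank $d$ and $(k,\alpha)$-anchors for it are available. Then an $\epsilon$-optimal stationary policy can be found with probability at least $1-\delta$ from*
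$$\tilde O\Big(\frac{dn}{(1-\gamma)^3\epsilon^2}+\frac{d^2\alpha^2k^4n}{(1-\gamma)^2\epsilon}\Big)\ \text{samples.}$$

*Proof.* As in Section 5, the rank is at most $d$ for all $V\in\mathbb R^S$. Run Pilot$(1/(100H))$ once, for the constant function $V=H$. Its target has entries at least $H/2$, so it is not reported negligible. For any $f:S\to[0,u]$, Lemmas 9(b) and 10 give $\|Pf-\Pi Pf\|_\infty\le u/(50H)$. By Hoeffding's inequality, Cross then estimates $\gamma Pf$ within $\zeta=u/(25H)$ from $\tilde O(dnH^2)$ samples.

We use the monotone epochs of [7]. Write $T^\pi$ for the Bellman operator of $\pi$. An epoch starts from $(V_0,\pi_0)$ with $0\le V_0\le T^{\pi_0}V_0$ and $V^*-V_0\le u$. Initially $V_0=0$ and $u=H$.

Compute $(\bar Q,b)=\text{Backup}(\gamma V_0,\tau)$ with $\tau=\min(u,1)/(100H)$. For $t=0,\dots,\lceil2H\rceil-1$, let $D_t$ be the Cross estimate of $\gamma P(V_t-V_0)$, and put $Q_t=\bar Q-b+D_t-\zeta$. At states where $\max_aQ_t(s,a)>V_t(s)$, replace the value and the action by this maximum and a maximizer. Keep them elsewhere.

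As long as $0\le V_t-V_0\le u$, with high probability
$$r+\gamma PV_t-2b-2\zeta\le Q_t\le r+\gamma PV_t .$$
The upper bound and $V_{t+1}\ge V_t$ preserve $V_t\le T^{\pi_t}V_t$. Hence $V_0\le V_t\le V^{\pi_t}\le V^*$, and the condition on $V_t-V_0$ persists. Let $P^*$ be the kernel of $\pi^*$, and evaluate $r$, $b$ and variances at the actions of $\pi^*$. The lower bound gives
$$V^*-V_{t+1}\le\gamma P^*(V^*-V_t)+2b+2\zeta .$$

Now $\mathrm{Var}_P(\gamma V_0)\le2\mathrm{Var}_P(\gamma V^*)+u^2/2$, and
$$\mathrm{Var}_P(\gamma V^*)=\gamma^2P^*(V^*)^2-(V^*-r)^2\le2H-(I-\gamma P^*)(V^*)^2 .$$
Lemma 11 therefore yields $(I-\gamma P^*)^{-1}b\le\tau(9H+u^2/2)\le u/10$. At the end of the epoch the error is at most $e^{-2}u+u/5+2u/25\le u/2$.

Repeat with $u$ halved until $u\le\epsilon$. There are $\lceil\log_2(H/\epsilon)\rceil$ epochs, and each has $\tau\ge\epsilon/(100H)$. Adding the costs and taking a union bound finishes the proof. ∎

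## B Proof of Lemma 2

If $|S|\ge|A|$, all actions other than $a_1,\dots,a_{d-1}$ behave identically. Otherwise all states other than $s_1,\dots,s_{d-1}$ do. So $Q=r_h+P_hV$ has rank at most $d$. Its core block is
$$W=q_0\mathbf 1\mathbf 1^\top+\mathrm{diag}(0_d,\,q_1-q_0,\dots,q_{d-1}-q_0),\qquad q_0=\tfrac12+V(u_1),\quad q_i=Q(s_i,a_i).$$
Put $L=H-h+1$. The values computed in the proof of Theorem 3 give $|q_0-L/2|\le1/16$ and $q_i\ge3L/4-1/16$. Thus $q_0\ge L/8$ and $q_i-q_0\ge L/8$, so
$$W\succeq\tfrac L8\big(\mathbf 1\mathbf 1^\top+\mathrm{diag}(0_d,1_{d-1})\big).$$
The matrix in parentheses has eigenvalue $1$ with multiplicity $d-2$. On vectors that are constant on each of the two blocks it acts as $\begin{pmatrix}d&d-1\\d&d\end{pmatrix}$, with eigenvalues $d\pm\sqrt{d^2-d}\ge1/2$. Hence $\sigma_d(W)\ge L/16\ge\|Q\|_\infty/16$. ∎

## C Proof of Lemma 8 (Random Anchors)

We use the matrix Chernoff bound [17]. Suppose that independent positive semidefinite $d\times d$ matrices have norm at most $\varrho$, and that their sum has mean $\nu I$. Then the least eigenvalue of the sum is below $\nu/2$ with probability at most $de^{-\nu/(8\varrho)}$.

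Write $Q=U\Sigma V^\top$. Apply the bound to the outer products of the sampled rows of $U$, with $\nu=k/|S|$ and $\varrho=\mu d/|S|$, and likewise for $V$. With probability at least $1-\delta/H$,
$$\sigma_d(Q(S^\#,A^\#))\ge\frac{k\,\sigma_d(Q)}{2\sqrt{|S||A|}} .$$
Incoherence gives $\|Q\|_\infty\le\mu d\,\sigma_1(Q)/\sqrt{|S||A|}$. Dividing proves the lemma. ∎

## D Proofs of Lemmas 9–11 (Entrywise Bounds for Matrix Estimation)

Let $Z_j$ be independent averages, each of $N$ independent copies of a $[0,H]$-valued variable with variance at most $v_j$. For fixed $w$, the inequalities of Bernstein and Hoeffding give, each with probability at least $1-2e^{-\iota}$,
$$\Big|\sum_jw_j(Z_j-\mathbb EZ_j)\Big|\le\sqrt{\frac{2\iota\sum_jw_j^2v_j}N}+\frac{H\iota\|w\|_\infty}N,\tag{2}$$
$$\Big|\sum_jw_j(Z_j-\mathbb EZ_j)\Big|\le H\|w\|_2\sqrt{\frac\iota{2N}}.\tag{3}$$

For the pilot, define
$$\sigma=\sigma_d(Q(S^\#,A^\#)),\qquad q=\alpha\sigma\ge\|Q\|_\infty,\qquad\bar q=\max(\|Q\|_\infty,\tau),\qquad\eta=2\lambda\sqrt{\bar q\tau}.$$
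A $[0,H]$-valued variable with mean at most $\|Q\|_\infty$ has variance at most $H\|Q\|_\infty$. For averages of $m$ such samples, (2) and $2H\iota/m\le\lambda^2\tau$ give
$$\Big|\sum_jw_j(Z_j-\mathbb EZ_j)\Big|\le\eta\|w\|_2 .\tag{4}$$
For averages of $nm$ samples, the right side is divided by $\sqrt n$.

**Proof of Lemma 9.** By (4), with high probability every pilot average is within $\eta$ of its mean. The rest of the proof is deterministic on this event. Weyl's inequality gives
$$|\alpha\sigma_d(\hat W)-q|\le\alpha k\eta\le\max(q,\tau)/500 .$$
So a report of "negligible" implies $\|Q\|_\infty\le q\le3\tau$, and any other outcome implies $q>\tau$. Assume the latter. Then $\bar q\le\min(q,H)$. The quantities
$$\theta=\frac{2k\eta}\sigma=\frac{\sqrt{\bar q\tau}}{250\,dq},\qquad\xi=\theta\eta$$
satisfy
$$\theta\le\frac1{250d},\qquad\theta\le\frac{\sqrt{H\tau}}{250\,d\|Q\|_\infty},\qquad\xi\le\frac{2\lambda\tau}{250d}\le\frac\tau{100d}.\tag{5}$$

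For a matrix $X$, put $C_X=X(S,A^\#)\Psi$, $R_X=\Phi^\top X(S^\#,A)$ and $M_X=\Phi^\top X(S^\#,A^\#)\Psi$. If $X$ has rank at most $d$ and $M_X$ is invertible, then
$$X=C_XM_X^{-1}R_X.\tag{6}$$
To see this, factor $X=YZ$ through $\mathbb R^d$. Then $C_X=YZ'$, $R_X=Y'Z$ and $M_X=Y'Z'$ for $d\times d$ matrices $Y',Z'$, which must both be invertible.

Let $M=M_Q$. The least singular value of $\Phi^\top\hat W\Psi$ is $\sigma_d(\hat W)$, so
$$\sigma_d(M)\ge\sigma-2k\eta\ge3\sigma/4,\qquad\|M^{-1}\|\le2/\sigma .$$
Let $E=C_Q-\hat C$ and $F=R_Q-\hat R$. The rows of $E$ and the columns of $F$ have Euclidean norm at most $\sqrt k\,\eta$. Put $B=EM^{-1}F$. By (6),
$$Q-B=\hat CM^{-1}R_Q+EM^{-1}\hat R\in\mathcal T,\qquad\|B\|_\infty\le2k\eta^2/\sigma=\xi.\tag{7}$$
This proves (a).

For (b), identity (6) holds for $Q+tX$ at all small $t$. Differentiating at $t=0$ gives
$$X=C_XM^{-1}R_Q+C_QM^{-1}R_X-C_QM^{-1}M_XM^{-1}R_Q .$$
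Substitute $C_Q=\hat C+E$ and $R_Q=\hat R+F$. Up to an element of $\mathcal T$, the matrix $X$ equals
$$C_XM^{-1}F+EM^{-1}R_X-EM^{-1}M_XM^{-1}F .$$
The rows of $C_X$ and the columns of $R_X$ have norm at most $\sqrt k\|X\|_\infty$, and $\|M_X\|\le k\|X\|_\infty$. So every entry of the last display is at most $(2\theta+\theta^2)\|X\|_\infty\le3\theta\|X\|_\infty$ in absolute value. Now apply (5). ∎

**Proof of Lemma 10.** Let $J_S$ be the matrix of the map $f\mapsto\sum_{i\in S^\circ}x_i(\cdot)f(i)$, and define $J_A$ likewise. Then
$$X-\Pi X=(I-J_S)X(I-J_A)^\top .$$
We have $(I-J_S)\hat C=0$ and $\hat R(I-J_A)^\top=0$, so this expression vanishes on $\mathcal T$. The rows of $I-J_S$ and $I-J_A$ have $\ell_1$ norm at most $1+\sqrt{3d}$, and $(1+\sqrt{3d})^2\le8d$. ∎

**Proof of Lemma 11.** Step 3 uses at most $3dnN$ samples, and the other steps use $O(k^2nm)$. This gives the stated cost. We work on the event of Lemma 9, which settles the negligible case. In the other case we keep the notation of its proof.

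*The variance estimate.* Let $X_1=PV$ and $X_2=P(V^2)/H$. Rewards are nonnegative, so $0\le X_2\le X_1\le Q$. Lemmas 9(b) and 10 give $\|X_j-\Pi X_j\|_\infty\le\sqrt{H\tau}/10\le1/10$.

By (4), the sampling error of Cross is at most $\sqrt3\,\eta\le1/10$ at all entries, with high probability. Hence $\|\hat X_j-X_j\|_\infty\le1/5$, and $H\hat X_2-\hat X_1^2$ is within $H$ of $HX_2-X_1^2=\mathrm{Var}_PV$. Therefore
$$2\mathrm{Var}_PV+H\le v\le2\mathrm{Var}_PV+5H.\tag{8}$$
In particular, $v(e)$ bounds the variance of one sample of the entry $e$.

*The error decomposition.* Condition on Steps 1 and 2. Fix an entry $e$, and put $w=w(e)$ and $\omega=\sqrt{v(e)/H}\ge1$. By Lemma 4, $X(e)=\sum_iw_iX(e_i)$ for all $X\in\mathcal T$, and $\sum_iw_i^2v(e_i)\le v(e)$. Since $v\ge H$, we also have $\|w\|_2\le\omega$. Taking $X=Q-B$ gives
$$\bar Q(e)-Q(e)=\sum_iw_i\big(\bar Y_i-Q(e_i)\big)-\sum_iw_i\big(\hat B_i-B(e_i)\big)-B(e).\tag{9}$$
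By (2), the first sum is at most $(\sqrt2\,\tau/3+\tau^2/9)\,\omega\le\tau\omega$ in absolute value. By (7), $|B(e)|\le\xi$.

*The correction.* Write $\tilde M=\Phi^\top\tilde W\Psi$, $\tilde E_i=f_i\Psi-\hat C_{s_i}$ and $\tilde F_i=\Phi^\top g_i-\hat R_{a_i}$. The last two are independent and have means $E_{s_i}$ and $F_{a_i}$. Applying (4) to single entries shows that, with high probability,
$$\|\tilde M-M\|\le k\eta/\sqrt n,\qquad\|\tilde F_i\|_2\le2\sqrt k\,\eta\ \text{ for all } i.$$
Since $k\eta\le\sigma/4$, the first bound implies $\|\tilde M^{-1}\|\le2/\sigma$. Now
$$\hat B_i-B(e_i)=(\tilde E_i-E_{s_i})\tilde M^{-1}\tilde F_i+E_{s_i}\tilde M^{-1}(\tilde F_i-F_{a_i})+E_{s_i}(\tilde M^{-1}-M^{-1})F_{a_i}.$$
Multiply by $w_i$ and sum over $i$. We bound the absolute values of the three resulting sums.

- Given $\tilde W$ and all $g_i$, the first is a centered linear form in the independent entries of the $f_i$. The coefficients of $f_i$ are $w_i\Psi\tilde M^{-1}\tilde F_i$, so the total coefficient norm is at most $\omega\cdot4\sqrt k\,\eta/\sigma\le2\theta\omega$. By (4), the sum is at most $2\xi\omega$.
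- Given $\tilde W$, the second is a centered linear form in the entries of the $g_i$, with coefficient norm at most $\theta\omega$. By (4), it is at most $\xi\omega$.
- We have $\|\tilde M^{-1}-M^{-1}\|\le(2/\sigma)^2k\eta/\sqrt n$. So the third is at most $\|w\|_1\theta\xi/\sqrt n\le\sqrt{3d}\,\theta\xi\omega\le\xi\omega$.

Substituting into (9) gives $|\bar Q(e)-Q(e)|\le(\tau+5\xi)\omega\le2\tau\omega=b(e)$. A union bound covers all entries. Finally, with $x=\mathrm{Var}_PV/H$, inequality (8) gives $b\le2\tau\sqrt{5+2x}\le\tau(5+x)$. ∎

## E Inductive Arguments for Theorems 5, 6 and 7

**Proof of Lemma 12.** Condition on everything drawn before Step 4 at step $h$. The rules $\hat\pi_h,\dots,\hat\pi_H$ and the vector $\tilde V_{h+\ell}$ are then fixed. The new samples lie in $[0,H]$, and their mean is within $\|\tilde V_{h+\ell}-V^{\hat\pi}_{h+\ell}\|_\infty$ of $V_h^{\hat\pi}(s)$. By (3), with high probability,
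$$\|\tilde V_h-V_h^{\hat\pi}\|_\infty\le\|\tilde V_{h+\ell}-V_{h+\ell}^{\hat\pi}\|_\infty+\frac\tau{2\Lambda\sqrt d}.$$
Passing from $h$ to $h+\ell$ deletes the lowest nonzero binary digit of $H-h+1$. So step $H+1$ is reached in at most $\Lambda$ moves, which proves the error bound.

Each power of two $\ell\le H$ occurs for at most $H/\ell$ values of $h$. The rollout lengths therefore sum to at most $H\Lambda$ over all steps, which gives the cost. ∎

**Proof of Theorems 5 and 6.** Consider a step at which $Q_h^{\hat\pi}$ has rank $d$ with valid anchors, and $\tilde V_{h+1}$ satisfies the bound of Lemma 12. We claim that, with high probability,
$$\|\bar Q_h-Q_h^{\hat\pi}\|_\infty\le3\tau.\tag{10}$$
In the negligible case this is Lemma 9. Otherwise the error has three parts.

- Lemmas 9(a) and 10 give $\|Q_h^{\hat\pi}-\Pi Q_h^{\hat\pi}\|_\infty\le\tau/2$.
- Using $\tilde V_{h+1}$ biases each of the first two sums in (1) by at most $\sqrt{3d}\cdot\tau/(2\sqrt d)\le\tau$. The third sum is unbiased.
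- By (3), the sampling error is at most $\tau/2$.

This proves (10).

For Theorem 5, suppose that $\hat\pi_{h+1},\dots,\hat\pi_H$ are optimal. Then $Q_h^{\hat\pi}=Q_h^*$, so (10) applies. The greedy action has gap at most $6\tau<\Delta$, and is therefore optimal.

For Theorem 6, let $G_h=\|V_h^*-V_h^{\hat\pi}\|_\infty$, and suppose that $G_t\le6\tau(H-t+1)$ for all $t>h$. The deterministic policy that follows $\pi^*$ through step $h$ and $\hat\pi$ afterwards is $\epsilon$-optimal. Its action-value matrix at step $h$ is $Q_h^{\hat\pi}$, so (10) applies. Since $\|Q_h^*-Q_h^{\hat\pi}\|_\infty\le G_{h+1}$, the greedy choice gives $G_h\le G_{h+1}+6\tau$. Moreover $\|\bar Q_h-Q_h^*\|_\infty\le G_{h+1}+3\tau\le\epsilon$.

In both cases a union bound over the steps completes the induction. Over all steps, the pilots use at most $knmH^2$ samples. The one-step samples of Step 2 number $\tilde O(dnH^3/\tau^2)$, and its rollouts cost $\tilde O(d^2H^4/\tau^2)$. With Lemma 12, the total is
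$$\tilde O\Big(\frac{d(n+dH)H^3}{\tau^2}+\frac{d^2\alpha^2k^3nH^3}\tau\Big).$$
Substituting the two values of $\tau$ proves the theorems. ∎

**Proof of Theorem 7.** Suppose that the conclusion of Lemma 11 holds at steps $h,\dots,H$. The target at step $t$ has entries in $[0,H-t+1]$, so clipping does not increase the error. Thus, for $t\ge h$,
$$|\bar Q_t-r_t-P_t\hat V_{t+1}|\le b_t\le\tau\big(5+\mathrm{Var}_{P_t}\hat V_{t+1}/H\big).\tag{11}$$
Regard these estimates as fixed. For any policy $\pi$ and any starting pair at step $h$, let $\mathcal B^\pi=\mathbb E^\pi\sum_{t=h}^Hb_t(s_t,a_t)$. We show that $\mathcal B^\pi\le\epsilon/2$.

Put $U_t=H-\hat V_t\in[0,H]$. For every pair $(s,a)$, (11) and $r_t\ge0$ give
$$\hat V_t(s)\ge\bar Q_t(s,a)\ge P_t\hat V_{t+1}(s,a)-b_t(s,a).$$
Hence $U_t-P_tU_{t+1}\le b_t$, and so $U_t^2-(P_tU_{t+1})^2\le2Hb_t$. It follows that
$$\mathrm{Var}_{P_t}\hat V_{t+1}=P_t(U_{t+1}^2)-(P_tU_{t+1})^2\le P_t(U_{t+1}^2)-U_t^2+2Hb_t .$$
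Along a trajectory of $\pi$, the first two terms telescope in expectation. The expected sum of the variances is therefore at most $H^2+2H\mathcal B^\pi$. By (11),
$$\mathcal B^\pi\le6\tau H+2\tau\mathcal B^\pi .$$
Since $\tau\le1/14$, we obtain $\mathcal B^\pi\le7\tau H=\epsilon/2$.

Next, (11) gives
$$Q_t^*-\bar Q_t\le b_t+P_t(V_{t+1}^*-\hat V_{t+1}),\qquad\bar Q_t-Q_t^{\hat\pi}\le b_t+P_t(\hat V_{t+1}-V_{t+1}^{\hat\pi}).$$
The difference $V_{t+1}^*-\hat V_{t+1}$ is at most $Q_{t+1}^*-\bar Q_{t+1}$ evaluated at the action of $\pi^*$. The difference $\hat V_{t+1}-V_{t+1}^{\hat\pi}$ equals $\bar Q_{t+1}-Q_{t+1}^{\hat\pi}$ evaluated at the action of $\hat\pi$. Unrolling the first inequality along $\pi^*$ and the second along $\hat\pi$ yields
$$Q_h^*-\epsilon/2\le\bar Q_h\le Q_h^{\hat\pi}+\epsilon/2\le Q_h^*+\epsilon/2 .$$
Consequently $\|\hat V_h-V_h^*\|_\infty\le\epsilon/2$ and $V_h^{\hat\pi}\ge\hat V_h-\epsilon/2\ge V_h^*-\epsilon$.

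In particular, the anchors at step $h-1$ are valid, and Assumption 3 supplies the rank hypothesis of Lemma 11 at that step. The induction starts at step $H$, where $\hat V_{H+1}=0$ and the rank hypothesis concerns only $r_H$. A union bound over the $H$ steps proves correctness.

The sample complexity is $H$ times the cost in Lemma 11. With $\tau=\epsilon/(14H)$, this is $\tilde O(dnH^4/\epsilon^2+d^2\alpha^2k^4nH^3/\epsilon)$. ∎
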